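\documentclass[11pt,leqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[1]
\DeclareMathOperator{\Prb}{\mathrm{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\intr}{int}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\bibpunct{(}{)}{;}{a}{,}{,}

\begin{document}

\title{Failure of Markov chain feedback laws for stochastic control problems with delay, and a sharp bound on the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov chain approximation of Fischer and Rei\ss{} recovers the minimal costs of a stochastic control problem with delay. We show that its optimal feedback laws, applied to the rounded trajectory of the original system, need not be asymptotically optimal. For scalar dynamics with additive noise, bounded Lipschitz data and the explicit trinomial chain, we determine the extent of this failure. If every action is held for $L$ time steps, the worst loss that survives as the mesh size tends to zero is of exact order $\log(2L)/\sqrt L$, for suitable fixed bounds on the data. Among holding periods of vanishing duration, precisely those with $L\to\infty$ work for all such problems. No holding is needed if the drift is Lipschitz in an $L^p$-norm of the past with $p<\infty$.
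\end{abstract}

\section{Introduction}

When a control problem in continuous time is replaced by a controlled Markov chain, dynamic programming returns two objects: the minimal costs, and a feedback law that assigns an action to every state of the chain. It is the feedback law that is needed to run the system. One samples the trajectory, rounds it to the lattice and looks up the action. The question is then whether this procedure becomes optimal as the mesh size $h$ tends to zero.

The approximation method is presented in \citet{kd}. \citet{fr} extended it to stochastic delay differential equations whose coefficients are Lipschitz in the supremum norm of the past. A state of their chain is a whole discretised segment. They prove convergence of the minimal costs, and weak convergence along subsequences of the optimal strategies, regarded as processes driven by the chains. Further schemes are developed in \citet{kushner}, and error bounds for the minimal costs of related schemes are due to \citet{fn} and \citet{tan}. \citet{bdm} prove convergence of the discrete gradients of path dependent backward equations, evaluated along the approximating random walk. These statements do not concern the action that a lattice feedback law selects on a trajectory of the original system.

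Without delay, near optimality in the original system has been studied by \citet{py} and \citet{pzz} for policies computed from the sampled diffusion. \citet{tanaka} analyses lattice hedge ratios used along Brownian paths in a Markovian setting. For general models in discrete time, \citet{ky} show that weak convergence of transition kernels does not guarantee robustness of policies. We know of no earlier result on this question for lattice chains with delay.

We show that the convergence of strategies in \citet{fr} cannot be strengthened to near optimality of the feedback laws, and we measure what is missing. We work throughout with scalar dynamics, additive noise, bounded Lipschitz data and the explicit trinomial chain of that paper. In our first example the feedback laws incur almost the largest possible costs on every sufficiently fine grid. We then let the chain hold each action for $L$ steps. The loss that remains as $h\to0$ is at most a constant times $\log(2L)/\sqrt L$, and for every $L$ there is a problem that attains this order along a sequence of grids. The supremum norm is responsible: if the drift is Lipschitz in an $L^p$-norm with $p<\infty$, as it is for finitely many point delays and distributed delays, the loss vanishes even for $L=1$.

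The mechanism is peculiar to dynamics with memory. The controller sees a Brownian past but plans for a trinomial future. A Lipschitz functional of the combined path can locate the time at which the one turns into the other, and can charge a penalty of order $\sqrt h$ for rising at that time. This is invisible in the minimal costs, yet large enough to reverse a decision. The penalty is hardly ever paid, since the true future is Brownian too. At the next step the controller again takes the present for the turning point, and repeats the mistake. The logarithm comes from the long steep runs of \citet{er} in the lower bound, and from the coupling of \citet{kmt} in the upper bound. We also use that the derivative of a functional which is Lipschitz in the supremum norm has bounded total mass, an observation familiar from \citet{zhang}.

Section~\ref{SProblem} specifies the control problem, and Section~\ref{SChains} the chains and their feedback laws. The first example is given in Section~\ref{SExample}. Section~\ref{SUpper} contains the upper bounds, and Section~\ref{SLower} the matching lower bound. Two technical lemmas are deferred to the Appendix.

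\section{The control problem}\label{SProblem}

Let $r>0$ be the delay length and $D_0$ the space of c\`adl\`ag functions on $[-r,0]$ with the supremum norm $\|\cdot\|$. The spaces $D_\infty=D([-r,\infty))$ and $\tilde D_\infty=D([0,\infty))$ carry the Skorohod topology. The segment of $\psi\in D_\infty$ at time $t$ is $\psi_t(s):=\psi(t+s)$, $s\in[-r,0]$. Actions lie in a compact metric space $\Gamma$. We consider
\begin{equation}\label{EqSDDE}
 dX(t)=b(X_t,u(t))\,dt+dW(t),\qquad X_0=\phi,
\end{equation}
where $\phi$ is continuous and $\phi(0)$ lies in the interior of a compact interval $I$. Given $\bar T>0$, set $\tau:=\inf\{t\ge0:X(t)\notin\intr I\}\wedge\bar T$ and
\[
 J(\phi,u):=\Mean\Bigl(\int_0^\tau k(X(t),u(t))\,dt+g(X(\tau))\Bigr),\qquad V(\phi):=\inf_uJ(\phi,u).
\]
The infimum is over adapted controls in the weak formulation. We write $V(t,\cdot)$ for the value function with horizon $\bar T-t$. The following assumptions are in force throughout.
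\begin{enumerate}
\item[(A1)] The map $(\psi,\gamma)\mapsto(b(\psi_t,\gamma))_{t\ge0}$ takes $D_\infty\times\Gamma$ measurably into $\tilde D_\infty$.
\item[(A2)] For some countable $I_{ev}\subset[-r,0]$ and every $t\ge0$, the map $(\psi,\gamma)\mapsto b(\psi_t,\gamma)$ is continuous, uniformly in $\gamma$, on the set where $\psi$ has no jump in $t+I_{ev}$.
\item[(A3)] $|b|\le K$ for an integer $K\ge1$.
\item[(A4)] $|b(\psi,\gamma)-b(\psi',\gamma)|\le K_1\|\psi-\psi'\|$ for all $\psi,\psi'\in D_0$ and $\gamma\in\Gamma$.
\item[(B)] $b$ is continuous in $\gamma$. The functions $k$ and $g$ are continuous, take values in $[0,K_1]$ and are $K_1$-Lipschitz in the state variable.
\end{enumerate}
Conditions (A1)--(A4) are those of \citet{fr}. Their ellipticity condition holds because the diffusion coefficient is one. At times we also assume:
\begin{enumerate}
\item[(A4$_p$)] There are $p\in[2,\infty)$, $K_2>0$ and a probability measure $\nu$ on $[-r,0]$ such that $|b(\psi,\gamma)-b(\psi',\gamma)|\le K_2\|\psi-\psi'\|_{L^p(\nu)}$ for all $\psi,\psi',\gamma$.
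\end{enumerate}
This covers Lipschitz functions of finitely many point values and of integrals against $L^1$-weights, the class given as an example in \citet[Eq.~(2)]{fr}.

The letter $C$ denotes constants that depend only on $K,K_1,\bar T$ and $I$. For small $d>0$ let $I_d:=\{x:\dist(x,\R\setminus I)\ge d\}$. Constants $C_d$ may also depend on $d$ and, when (A4$_p$) is used, on $p$ and $K_2$.

It is convenient to work on Wiener space $(\Omega,\F,(\F_t),\Prb)$ with the uncontrolled process $X(t)=\phi(0)+W(t)$, $X_0=\phi$. If $u$ is a progressively measurable functional of $X$, then $X$ solves \eqref{EqSDDE} under the measure with Girsanov density $\rho^u$, and
\begin{equation}\label{EqGirsanov}
 \Mean\bigl((\rho^u)^2\bigr)\le e^{K^2\bar T},\qquad \Mean\bigl((\rho^u)^{-1}\bigr)\le e^{K^2\bar T}.
\end{equation}
Set $H(\psi,z):=\min_\gamma\{k(\psi(0),\gamma)+z\,b(\psi,\gamma)\}$. We use the standard verification theorem for drift control \citep[Section~3]{epq}. The backward equation
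\begin{equation}\label{EqBSDE}
 Y(t)=g(X(\tau))+\int_{t\wedge\tau}^\tau H(X_s,Z(s))\,ds-\int_{t\wedge\tau}^\tau Z(s)\,dW(s)
\end{equation}
has a unique square integrable adapted solution with $Z=0$ after $\tau$. The process $Y$ is bounded and continuous, and $Y(t)=V(t,X_t)$ almost surely on $\{t<\tau\}$. With $G(t,\gamma):=k(X(t),\gamma)+Z(t)b(X_t,\gamma)-H(X_t,Z(t))\ge0$, we have
\begin{equation}\label{EqLoss}
 J(\phi,u)-V(\phi)=\Mean\Bigl(\rho^u\int_0^\tau G(t,u(t))\,dt\Bigr).
\end{equation}
A measurable selection of minimisers of $G(t,\cdot)$ is an optimal control.

\section{Approximating chains and their feedback laws}\label{SChains}

Let $h:=r/M$ and $N:=\lfloor\bar T/h\rfloor$. The degree $M$ is always taken large, in particular so that $K^2\sqrt h\le\frac12$. A \emph{state} is a vector $y=(y_{-M},\dots,y_0)\in\R^{M+1}$, with maximum norm $\|y\|$ and step interpolation $\bar y\in D_0$. Let $\zeta_1,\zeta_2,\dots$ be independent with law
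\[
 \pi(\pm K)=\frac1{2K^2},\qquad\pi(0)=1-\frac1{K^2},
\]
and put $S_i:=\sqrt h(\zeta_1+\dots+\zeta_i)$. We call this the \emph{reference law} and denote its expectation by $\Mean$ as well. We write $y\oplus_mS$ for the state formed by the last $M+1$ terms of $(y_{-M},\dots,y_0,y_0+S_1,\dots,y_0+S_m)$.

In state $y$ under action $\gamma$, the chain makes the step $\sqrt h\,\zeta$, where $\zeta$ has law
\[
 \bigl(1+\sqrt h\,b(\bar y,\gamma)\,\zeta\bigr)\,\pi(d\zeta).
\]
This is the explicit transition function of \citet[Section~4]{fr}. It is useful to allow states off the lattice $\sqrt h\,\mathbb Z$.

Fix a \emph{holding length} $L\in\N$. A \emph{strategy} is a sequence of actions $u_i$, constant on each block $jL\le i<(j+1)L$ and there a function of $\zeta_1,\dots,\zeta_{jL}$. For $n\in L\N_0$, $n\le N$, and a starting state $y$, set
\[
 J_n(y,u):=\Mean^{y,u}\Bigl(\sum_{i<\theta}h\,k(y_0+S_i,u_i)+g(y_0+S_\theta)\Bigr).
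\]
Here $\theta:=\min\{i:y_0+S_i\notin I\}\wedge(N-n)$, and $\Mean^{y,u}$ refers to the law of the $N-n$ controlled steps. Define
\[
 V_n(y):=\min_uJ_n(y,u),\qquad Q_n(y,\gamma):=\min_{u:\,u_0=\gamma}J_n(y,u).
\]
For $L=1$ these are the discrete problems of \citet{fr}. An \emph{optimal feedback law} is any choice of minimisers $\alpha_n(y)$ of $Q_n(y,\cdot)$.

Let $\Lambda_h:\R\to\sqrt h\,\mathbb Z$ be any Borel round-off function with $|\Lambda_h(x)-x|\le K\sqrt h$. Put $x_n:=(X((n-M)h),\dots,X(nh))$, and let $\tilde x_n$ be $x_n$ rounded coordinatewise. We apply the feedback law to the original system by setting
\[
 u^M(t):=\alpha_{n(t)}(\tilde x_{n(t)}),\qquad n(t):=L\lfloor t/(Lh)\rfloor .
\]
Thus every $L$ steps we solve the discrete problem started from the observed segment and use its first action. The closed loop equation can be solved block by block. Our object of study is the \emph{loss}
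\[
 R(M,L):=J(\phi,u^M)-V(\phi)\ge0 .
\]
All results hold for every choice of $\Lambda_h$ and of the minimisers.

\begin{lemma}\label{LemTV}
Run two chains with the same strategy, from possibly different states and with possibly different drift coefficients bounded by $K$. Let $b_i,b_i'$ be their drifts at step $i$, as functions of $\zeta_1,\dots,\zeta_i$. If $\sum_ih(b_i-b_i')^2\le a^2$ identically, the probabilities of any event under the two laws differ by at most $a$. An event of reference probability $q$ has probability at most $(e^{K^2\bar T}q)^{1/2}$ under either law.
\end{lemma}

\begin{proof}
The relative entropy of one step is bounded by its $\chi^2$-distance, which is at most $2h(b_i-b_i')^2$. Use the chain rule and Pinsker's inequality. The density with respect to the reference law has second moment at most $(1+K^2h)^N$, which gives the last claim.
\end{proof}

\begin{lemma}\label{LemLip}
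\textup{(i)} $|V_n(y)-V_n(y')|\le C(\|y-y'\|+\sqrt h)$ for all states $y,y'$.

\textup{(ii)} Assume \textup{(A4$_p$)}. If $y_0=y_0'$ and $y,y'$ differ only in $2\ell$ consecutive coordinates, then $|V_n(y)-V_n(y')|\le CK_2(\ell h)^{1/p}\|y-y'\|$.
\end{lemma}

\begin{proof}
Let $a:=\|y-y'\|$ and use the same strategy from both states.

(i) By (A4) and Lemma~\ref{LemTV}, we may evaluate both costs under the same law at the price of an error $Ca$. The two paths are then parallel. If both are stopped when the first one stops, their costs differ by at most $Ca$. A path that continues after this time is within $a$ of an endpoint of $I$, say the left endpoint $x_-$. Put
\[
 f(x):=1-\exp\bigl(-4K(x-x_-+K\sqrt h)\bigr).
\]
Under any action, $\exp(-4K\sqrt h\,\zeta)$ has mean $1-4Khb+8K^2h+O(h^{3/2})\ge1+3K^2h$. Hence $f$ decreases in mean by at least $h/C$ per step while the path is in $I$. Within distance $K\sqrt h$ of $I$, the function $f$ is comparable to $x-x_-+K\sqrt h$. By optional stopping, the expected remaining time and the expected absolute remaining displacement are at most $C(a+\sqrt h)$. Assumption (B) now gives the claim.

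(ii) The paths coincide from the present on, so only the laws differ. Their interpolations differ on a time interval of length $2\ell h$. By Fubini's theorem, $\sum_ih|b_i-b_i'|^p\le3K_2^pa^p\ell h$. Apply H\"older's inequality and Lemma~\ref{LemTV}.
\end{proof}

For $n,\ell$ multiples of $L$ with $n+\ell\le N$, define the \emph{discrete gradient}
\[
 z_\ell(n,y):=\frac1{\ell h}\Mean\bigl(S_\ell\,V_{n+\ell}(y\oplus_\ell S)\bigr).
\]
Lemma~\ref{LemLip} and Doob's inequality give
\begin{equation}\label{EqOsc}
 \bigl\|V_{n+\ell}(y\oplus_\ell S)-V_{n+\ell}(y\oplus_\ell0)\bigr\|_{L^2}\le C\sqrt{\ell h},\qquad\text{hence}\quad|z_\ell|\le C.
\end{equation}
Put $\omega(y):=1\wedge\max_{|i-j|\le L}|y_i-y_j|$.

\begin{lemma}\label{LemBlock}
\textup{(i)} If $y_0\in I_d$ and $n+L\le N$, then for all $\gamma\in\Gamma$
\[
 \Bigl|\frac{Q_n(y,\gamma)-\Mean V_{n+L}(y\oplus_LS)}{Lh}-k(y_0,\gamma)-b(\bar y,\gamma)z_L(n,y)\Bigr|\le C_d\bigl(\sqrt{Lh}+\omega(y)\bigr).
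\]
\textup{(ii)} For every state $y$ and every $m\in L\N_0$ with $n+m\le N$,
\[
 |V_n(y)-\Mean V_{n+m}(y\oplus_mS)|\le C_d\bigl(mh+\dist(y_0,I_d)^2\bigr).
\]
\end{lemma}

\begin{proof}
(i) By a fourth moment bound, the chain leaves $I$ during the block with probability at most $C_d(Lh)^2$. Dynamic programming therefore gives
\[
 Q_n(y,\gamma)=Lh\,k(y_0,\gamma)+\Mean\bigl(\rho_LV_{n+L}(y\oplus_LS)\bigr)+O\bigl(C_d(Lh)^{3/2}\bigr),
\]
where $\rho_i:=\prod_{j<i}(1+\sqrt h\,b_j\zeta_{j+1})$ and $b_j$ is the drift at step $j$. The centred variable
\[
 \rho_L-1-b_0S_L=\sum_{i<L}(\rho_ib_i-b_0)\sqrt h\,\zeta_{i+1}
\]
has $L^2$-norm at most $C\sqrt{Lh}\,(\sqrt{Lh}+\omega(y))$. Indeed, $\|\rho_i-1\|_{L^2}\le C\sqrt{Lh}$ and $|b_i-b_0|\le C(\omega(y)+\max_{j\le L}|S_j|)$. Now use \eqref{EqOsc} and the Cauchy--Schwarz inequality.

(ii) Part (i) and $|z_L|\le C$ give the bound $C_dLh$ for $m=L$ and $y_0\in I_{d/4}$. For $y_0\in I_{d/2}$, sum this bound up to the first block boundary at which the walk is outside $I_{d/4}$. Such a boundary occurs within $m$ steps with probability at most $16mh/d^2$, and the value functions are bounded. For $y_0\notin I_{d/2}$, boundedness suffices.
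\end{proof}

\section{Failure of the feedback laws}\label{SExample}

Both of our examples have $r=\bar T=1$, $\phi=0$, $I=[-A,A]$, $\Gamma\subset[0,1]$ and
\begin{equation}\label{EqTest}
\begin{gathered}
 b(\psi,\gamma)=F(\psi)-\gamma,\qquad k(x,\gamma)=(1+\kappa)\gamma,\\
 g(x)=\min\{(x+A+K)^+,\,2A+2K\},
\end{gathered}
\end{equation}
with $0<\kappa\le1$ and $0\le F\le1$. Since $g$ has slope one near $I$, the costs take the form
\begin{equation}\label{EqTestCost}
\begin{aligned}
 J(\phi,u)&=g(0)+\Mean\Bigl(\rho^u\int_0^\tau\bigl(\kappa u(t)+F(X_t)\bigr)dt\Bigr),\\
 J_n(y,u)&=g(y_0)+\Mean^{y,u}\sum_{i<\theta}h\bigl(\kappa u_i+F(\overline{y\oplus_iS})\bigr).
\end{aligned}
\end{equation}
So $F$ acts as a path dependent penalty, and pushing the state down costs $\kappa$ per unit time. By Kolmogorov's inequality, a chain started with $|y_0|\le A/2+1$ leaves $I$ with probability at most $(A/2-2)^{-2}$ under any strategy, provided $A>4$.

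\begin{thrm}\label{ThFail}
For every $\eps\in(0,1)$ there is a problem satisfying \textup{(A1)--(A4)} and \textup{(B)}, with $K=1$ and $\Gamma=[0,1]$, such that $b(\psi,\gamma)=-\gamma$ for all continuous $\psi$ and
\[
 \liminf_{M\to\infty}R(M,1)\ \ge\ (1-\eps)\Bigl(\sup_uJ(\phi,u)-V(\phi)\Bigr)\ >\ 0 .
\]
\end{thrm}

\begin{proof}
\emph{Step 1: the functional.} Fix $m\ge2$. A \emph{pattern} consists of a number $a>0$, a word $v\in\{\pm1\}^m$ and times $-1<t_0<\dots<t_m\le0$. Write $\Delta\psi(s)$ for the jump of $\psi$ at $s$. Let $\dev(\psi)$ be the supremum of the numbers
\begin{gather*}
 (2a-|\Delta\psi(t_0)|)^+,\qquad|\Delta\psi(t_i)-av_i|\quad(1\le i\le m),\\
 |\Delta\psi(s)|\quad(\text{all other }s\in(t_0,t_m)),\qquad(|\Delta\psi(s)|-a)^+\quad(s>t_m).
\end{gather*}
Let $f(v)$ be the proportion of plus signs in $v$. Taking the supremum over all patterns, define
\[
 F(\psi):=1\wedge\sup\bigl(af(v)-10\dev(\psi)\bigr)^+ .
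\]
This functional is $20$-Lipschitz. A pattern with positive value has $\dev<a/10$, so all its times are jump times. In particular, $F$ vanishes on continuous segments.

The functional is invariant under increasing homeomorphisms of $[-1,0]$, hence Skorohod continuous. This yields (A2) with $I_{ev}=\{-1,0\}$, and the measurability in (A1). For a step function $\psi$, the value $F(\psi_t)$ depends only on the list of jumps in $(t-1,t]$, so it is c\`adl\`ag in $t$. Uniform approximation extends this to all $\psi\in D_\infty$.

\emph{Step 2: lattice paths.} In this step we measure jumps and $a$ in units of $\sqrt h$, and call a jump \emph{large} if its size is at least $2$. Continue the observed path $\tilde x_n$ by arbitrary steps $\pm1$, up to time one, and consider a pattern with positive value on one of the resulting segments.

If $a<1.8$, the jumps at $t_1,\dots,t_m$ have size one, so $1/1.1<a<1/0.9$. It follows that $t_0$ is the last large jump and that $v$ lists the next $m$ nonzero jumps. The value is at most $af(v)-10|a-1|\le f(v)$, and $f(v)$ is attained at $a=1$.

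If $a\ge1.8$, the jumps at $t_1,\dots,t_m$ are large, so they belong to the observed path. Let $q\ge2$ be the smallest of their sizes. All jumps from $t_1$ on have size at most $11q/9$, and those strictly between $t_{m-1}$ and $t_m$ have size less than $q/9$. Call the observed path \emph{irregular} if it contains such a configuration for some $q$.

Under $\Prb$, the observed increments are within $2$ of independent standard normal variables. With $\chi$ standard normal, put
\[
 p_q:=\Prb(|\chi|\ge q-2),\quad p_q':=\Prb(|\chi|\ge\tfrac q9+2),\quad p_q'':=\Prb(|\chi|>\tfrac{11q}9+2).
\]
For given $q$, the configuration has probability at most $(1-p_q'')^m$, because the last $m$ observed increments have size at most $11q/9$. Summing over the positions of $t_{m-1}$ and $t_m$ shows that its probability is also at most
\[
 p_q^2/(p_q'p_q'')=\exp\bigl(-\tfrac{20}{81}q^2+O(q)\bigr).
\]
By dominated convergence, the probability of an irregular path tends to zero as $m\to\infty$, uniformly in $n$ and $M$. For $n\ge m$, so does the probability that none of the last $m-1$ increments is large.

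Fix a small $\eta>0$. Choose $m$ so that, for $n\ge m$, with probability at least $1-\eta/2$ the observed path is not irregular and one of its last $m-1$ increments is large. Call such a state \emph{good}. Along any continuation of a good state, $F$ is zero until the word $v$ following the last large jump is complete, which takes at most $m$ steps. From then on $F=\sqrt h\,f(v)$. The first new step is one of the letters of $v$.

\emph{Step 3: the decision.} Put $\kappa:=\eta/(8m)$. Choose $A$ so large that $(A/2-2)^{-2}\le1/(2m)$ and $\Prb(\max_{[0,1]}|W|>A/2-1)\le\eta/2$. Let $y$ be good, with $|y_0|\le A/2$, and let $T':=1-(n+1)h\ge\eta$. Write $y^\pm$ for the two successors of $y$, and $U(y'):=V_{n+1}(y')-g(y_0')$. By \eqref{EqTestCost}, $Q_n(y,\cdot)$ is affine with slope
\begin{equation}\label{EqSlope}
 h\kappa-\tfrac12\sqrt h\,\bigl(U(y^+)-U(y^-)\bigr).
\end{equation}
Let $f_\pm$ be the mean of $f(v)$ under the reference law, given that the first step is $\pm1$. Then $f_+-f_-=1/m$, and any strategy changes these means by at most $\sqrt h$. Using $u=0$ from $y^-$, and an arbitrary strategy from $y^+$, we obtain
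\[
 U(y^-)\le\sqrt h\,T'(f_-+\sqrt h),\qquad U(y^+)\ge\sqrt h\,(T'-mh)\bigl(f_+-\sqrt h-\tfrac1{2m}\bigr).
\]
Hence $U(y^+)-U(y^-)\ge\sqrt h\,(4\kappa-2\sqrt h-mh)$. For large $M$ the slope \eqref{EqSlope} is negative, and $\alpha_n(y)=1$.

For $t\in[mh,1-2\eta]$, the event $\{u^M(t)=1,\ t<\tau\}$ thus has $\Prb$-probability at least $1-\eta$. By \eqref{EqGirsanov}, its probability under the controlled law is at least $1-\sqrt{e\eta}$. Since $F(X_t)=0$, formula \eqref{EqTestCost} gives $V(\phi)=g(0)$, $0<\sup_uJ(\phi,u)-V(\phi)\le\kappa$ and
\[
 \liminf_{M\to\infty}R(M,1)\ge\kappa(1-2\eta)(1-\sqrt{e\eta}).
\]
Choosing $\eta$ small completes the proof.
\end{proof}

In this example the chain started from $\phi$ never makes a large jump. Its optimal control is therefore $u=0$, exactly as in the original problem, and its minimal costs are exact if $\Lambda_h(0)=0$. Neither observation reveals the failure.

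\section{Upper bounds on the loss}\label{SUpper}

Let $L=L_M$ depend on $M$, with $L_M/M\to0$. Write
\[
 \lambda(\ell):=\frac{\log(2\ell)}{\sqrt\ell},\qquad Z^M(t):=z_L(n(t),\tilde x_{n(t)}).
\]
We compare $Z^M$ with the process $Z$ from \eqref{EqBSDE} away from the boundary. For small $d>0$ put
\[
 \tau_d:=\inf\{t:X(t)\notin I_d\}\wedge(\bar T-d),\qquad\|\xi\|_d^2:=\Mean\int_0^{\tau_d}\xi(t)^2\,dt .
\]
A sequence indexed by $n$ is identified with its value at $n(t)$.

The theorem of \citet{kmt} provides, for each $m$, a coupling of the reference walk with a Wiener process such that
\[
 \Prb\Bigl(\max_{i\le m}|S_i-W(ih)|>\sqrt h\,(C\log m+x)\Bigr)\le Ce^{-x/C},\qquad x\ge0 .
\]
The maximum thus has $L^2$-norm at most $C\sqrt h\log(2m)$. Define the Gaussian counterpart of the discrete gradient by
\[
 \hat z_\ell(n):=\frac1{\ell h}\Mean\Bigl(\bigl(W((n+\ell)h)-W(nh)\bigr)V_{n+\ell}(x_{n+\ell})\Bigm|\F_{nh}\Bigr).
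\]
Subtract $V_{n+\ell}(x_n\oplus_\ell0)$ from the value function in both gradients, and replace the two factors one at a time. The coupling, Lemma~\ref{LemLip}(i) and \eqref{EqOsc} then give
\begin{equation}\label{EqKMT}
 |z_\ell(n,\tilde x_n)-\hat z_\ell(n)|\le C\lambda(\ell).
\end{equation}

\begin{prop}\label{PropGrad}
For every small $d>0$ we have $\|Z^M-Z\|_d\le C\lambda(L_M)+o(1)$ as $M\to\infty$, with $C$ independent of $d$. Under \textup{(A4$_p$)}, $\|Z^M-Z\|_d\to0$.
\end{prop}

\begin{proof}
Fix $\delta>0$, small in terms of $d$. Let $\ell^*$ be the first number of the form $2^jL$ with $\ell^*h>\delta$. For large $M$ we have $s:=\ell^*h\in(\delta,2\delta]$. We first show that
\begin{equation}\label{EqTop}
 \lim_{\delta\to0}\limsup_{M\to\infty}\|\hat z_{\ell^*}-Z\|_d=0 .
\end{equation}
Let $\eps_M$ be the maximum of $\Mean\bigl((V_n(x_n)-Y(nh))^2;\,nh<\tau\bigr)$ over $n\in L\N_0$ with $nh\le\bar T-d/2$. Then $\eps_M\to0$. Indeed, along any sequence with $nh\to t$, this follows from Lemma~\ref{LemValues} in the Appendix, the continuity of $Y$, the fact that $\Prb(\tau=t)=0$, and bounded convergence.

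Write $t':=n(t)h$ and
\[
 \check z(t):=s^{-1}\Mean\bigl((W(t'+s)-W(t'))\,Y(t'+s)\bigm|\F_{t'}\bigr).
\]
On $\{t<\tau_d\}$ we have $\Prb(\tau\le t'+s\mid\F_{t'})\le C_ds^2$. The Cauchy--Schwarz inequality yields
\[
 \|\hat z_{\ell^*}-\check z\|_d\le C\sqrt{\eps_M/\delta}+C_d\sqrt\delta .
\]
Define $\Pi\xi(t):=s^{-1}\Mean(\int_{t'}^{t'+s}\xi(v)\,dv\mid\F_{t'})$. Equation \eqref{EqBSDE} and It\^o's isometry give
\[
 \|\check z-\Pi Z\|_d^2\le2s\,\Mean\int_0^\tau H(X_v,Z(v))^2\,dv .
\]
The operators $\Pi$ have norm at most $\sqrt2$ on adapted processes in $L^2(dt\otimes\Prb)$. For bounded continuous adapted $\xi$, we have $\|\Pi\xi-\xi\|_d\to0$ as $\delta\to0$, uniformly in $Lh\le s\le2\delta$. By density the same holds for $Z$, which proves \eqref{EqTop}.

Lemma~\ref{LemDyadic} in the Appendix states that $\|\hat z_\ell-\hat z_{2\ell}\|_d\le C\lambda(\ell)+C_d(\ell h)^{1/6}$. Summing over $\ell=L,2L,\dots,\ell^*/2$ and using \eqref{EqKMT}, we get
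\[
 \|Z^M-\hat z_{\ell^*}\|_d\le C\lambda(L)+C_d\delta^{1/6}.
\]
Together with \eqref{EqTop}, this proves the first assertion.

Now assume (A4$_p$), and let $y_0\in I_{d/2}$ and $\ell h\le\delta$. By Lemma~\ref{LemBlock}(ii), replacing $V_{n+\ell}(y\oplus_\ell S)$ by $V_{n+2\ell}(y\oplus_{2\ell}S)$ changes $z_\ell(n,y)$ by at most $C_d\sqrt{\ell h}$. Up to this error,
\[
 z_\ell(n,y)-z_{2\ell}(n,y)=\frac1{2\ell h}\Mean\bigl((2S_\ell-S_{2\ell})V_{n+2\ell}(y\oplus_{2\ell}S)\bigr).
\]
Exchange the first $\ell$ steps with the next $\ell$ steps. This preserves the reference law and $S_{2\ell}$, and reverses the sign of $2S_\ell-S_{2\ell}$. By Lemma~\ref{LemLip}(ii), the right hand side is therefore at most $C_d(\ell h)^{1/p}$ in absolute value. Summation gives $|z_L-z_{\ell^*}|\le C_d\delta^{1/p}$. Since $\lambda(\ell^*)\to0$ as $M\to\infty$, the second assertion follows from \eqref{EqKMT} and \eqref{EqTop}.
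\end{proof}

\begin{thrm}\label{ThUpper}
Assume \textup{(A1)--(A4)} and \textup{(B)}, and let $L_M/M\to0$. Then
\[
 R(M,L_M)\le C\,\frac{\log(2L_M)}{\sqrt{L_M}}+o(1)\qquad\text{as }M\to\infty,
\]
where $C$ depends only on $K,K_1,\bar T$ and $I$. If \textup{(A4$_p$)} holds as well, then $R(M,L_M)\to0$. In particular, $R(M,1)\to0$ in that case.
\end{thrm}

\begin{proof}
Let $t<\tau_d$ and $y:=\tilde x_{n(t)}$. By Lemma~\ref{LemBlock}(i), the action $u^M(t)$ minimises $k(y_0,\cdot)+b(\bar y,\cdot)Z^M(t)$ up to an error $C_d(\sqrt{Lh}+\omega(y))$. Along every path, $\omega(y)$ and $\|\bar y-X_t\|$ tend to zero uniformly in $t$. Since $|Z^M|\le C$, we obtain
\[
 G(t,u^M(t))\le2K|Z^M(t)-Z(t)|+\eta_M,\qquad t<\tau_d,
\]
with uniformly bounded random variables $\eta_M\to0$. For $t\ge\tau_d$ we use $G\le C(1+|Z|)$. Now \eqref{EqGirsanov} and \eqref{EqLoss} give
\[
 R(M,L_M)\le C\|Z^M-Z\|_d+C\Bigl(\Mean\int_{\tau_d}^\tau(1+Z^2)\,dt\Bigr)^{1/2}+o(1).
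\]
Apply Proposition~\ref{PropGrad} and let $d\to0$, so that $\tau_d\uparrow\tau$.
\end{proof}

\section{The matching lower bound}\label{SLower}

The functional in Theorem~\ref{ThFail} reads jumps, which limits the penalty to order $\sqrt h$. To charge a penalty of order $\sqrt h\log L$, we mark the Brownian past by runs of about $\log L$ steps that are too steep for the chain. Such runs are still frequent enough to locate the present to within $o(L)$ steps.

\begin{thrm}\label{ThLower}
For every $K\in\N$ there are positive constants $c$, $A$ and $K_1$ with the following property. For every $L\in\N$ and every infinite set $\mathcal M\subset\N$ there is a problem satisfying \textup{(A1)--(A4)} and \textup{(B)}, with $r=\bar T=1$, $I=[-A,A]$, $\phi=0$ and $\Gamma=\{0,1\}$, such that
\[
 \limsup_{M\in\mathcal M,\ M\to\infty}R(M,L)\ge c\,\frac{\log(2L)}{\sqrt L}.
\]
\end{thrm}

\begin{proof}
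We again use the data \eqref{EqTest}.

\emph{Step 1: parameters.} Let $\Psi(x):=\frac12(1+\max\{-1,\min\{1,x\}\})$ and $\Sigma:=S_L/\sqrt{Lh}$. We have $\Mean\Sigma^2=1$ and $\Mean\Sigma^4\le K^2+3$. By the Paley--Zygmund inequality there is $c_0=c_0(K)\in(0,1]$ with
\[
 \Mean\bigl(\Sigma\Psi(\Sigma)\bigr)=\tfrac12\Mean\min\{\Sigma^2,|\Sigma|\}\ge c_0\qquad\text{for all }L.
\]
Put $\eta:=c_0/48$. For $w\in\N$ let $q_w:=\Prb(W(w)\ge(K+1)w+2K)$. Then $q_1<\frac12$, and $q_w\ge e^{-c_1w}$ for some $c_1=c_1(K)$. Choose $A>4$ with
\[
 (A/2-2)^{-2}\le\eta,\qquad\Prb\bigl(\max\nolimits_{[0,1]}|W|>A/2-1\bigr)\le q_1/4,
\]
and put $K_1:=2A+2K$.

Given integers $w\ge1$ and $D\ge0$, define the \emph{excess} of a sequence $y$ at $j$ by
\[
 e_j:=(y_j-y_{j-w})/\sqrt h-Kw .
\]
Call a state $y$ \emph{good} if
\begin{equation}\label{EqGood}
\begin{aligned}
 &e_{j_0}\ge w&&\text{for some }j_0\in[w-1-D,0],\\
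 &|y_j-y_0|\le\eta\sqrt{Lh}&&\text{for all }j\in[-2D,0].
\end{aligned}
\end{equation}
For large $L$, take $w:=\lfloor\log L/(4c_1)\rfloor$ and $D:=\lfloor L^{1/3}\rfloor$. The first condition can then be tested on about $D/w$ disjoint windows, each of which succeeds with probability at least $q_w\ge L^{-1/4}$ on the basis of its Brownian increment alone. So there is $L_0=L_0(K)$ such that, for $L>L_0$, we have $1\le w\le D$ and $2KD\le\eta\sqrt L$, and $\tilde x_n$ is good with probability at least $\frac12$ whenever $n\ge2D+w$. For $L\le L_0$, take $w:=1$ and $D:=0$.

In both cases
\[
 \Prb(\tilde x_n\text{ is good})\ge q_1\quad(n\ge2D+w),\qquad c_2\log(2L)\le w\le\sqrt L,
\]
with $c_2=c_2(K)>0$. Finally, put $\kappa:=\eta w/(2\sqrt L)$ and $c_3:=q_1^2e^{-K^2}/128$.

\emph{Step 2: one degree.} Let $M\ge8(L+D+w)$. For $\psi\in D_0$ put $y_j:=\psi(jh)$ and
\[
 F_M(\psi):=\sqrt h\max_{w-M\le j\le-M/4}\Bigl(\min\Bigl\{e_j,\ \ w-\max_{j+D<j'\le0}e_{j'},\ \ w\,\Psi\Bigl(\frac{y_{j+L}-y_j}{\sqrt{Lh}}\Bigr)\Bigr\}\Bigr)^+ .
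\]
This functional is $2$-Lipschitz, and $0\le F_M\le w\sqrt h$.

Let $y$ be a good state at a time $n$ with $2D+w\le n\le M/2$. Continue it by any steps of the chain, keeping the index $0$ for time $n$. Then $e_j\le0$ for $j\ge w$. After $i\le M-n$ steps, the maximum defining $F_M$ runs over $i+w-M\le j\le i-M/4$.

An index $j$ with positive minimum must have $j\le w-1$, because $e_j>0$. It must also have $j+D\ge j_0$, because $e_{j_0}\ge w$. Hence $|j|\le2D$. By \eqref{EqGood} and $2KD\le\eta\sqrt L$, the argument of $\Psi$ at such an index differs from $\Sigma$ by at most $2\eta$. For $i\ge M/4$, the index $j_0$ is admissible, and the first two terms of its minimum are at least $w$. Consequently, after $i$ steps,
\begin{equation}\label{EqResponse}
\begin{aligned}
 &F_M=0&&\text{if }i<M/4-2D,\\
 &|F_M-w\sqrt h\,\Psi(\Sigma)|\le\eta w\sqrt h&&\text{if }M/4\le i\le M-n.
\end{aligned}
\end{equation}

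\emph{Step 3: all degrees.} We choose $M_1<M_2<\cdots$ in $\mathcal M$ and set $F:=\sup_lF_{M_l}$. This functional is $2$-Lipschitz. It is a uniform limit of Lipschitz functions of finitely many point values, so (A1) and (A2) hold with $I_{ev}=\mathbb Q\cap[-1,0]$. We take $M_1\ge8(L+D+w)$ so large that
\begin{gather}
 \sup F\le\frac w{\sqrt{M_1}}\le\min\Bigl\{\frac\eta2,\ \frac{\kappa^2q_1}{1024},\ c_3\kappa\Bigr\},\label{EqSmall}\\
 \sum_{M\ge M_1}(1-q_w)^{\lfloor M/(8w)\rfloor}\le\tfrac12\eta^2e^{-K^2}.\label{EqRare}
\end{gather}
We also require $M_{l+1}\ge M_l/\eta^2$.

Fix $l$, write $M=M_l$, and put $F':=\max_{l'<l}F_{M_{l'}}$, with $F':=0$ for $l=1$. Primes will refer to the problem with $F'$ in place of $F$. Below, $M$ is taken large in terms of $M_1,\dots,M_{l-1}$. The later degrees enter only through the bounds
\begin{equation}\label{EqLater}
\begin{gathered}
 0\le F-F'\le\min\{w\sqrt h,\ F_M+\eta w\sqrt h\},\\
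 F-F'\ge F_M\quad\text{where }F'=0,
\end{gathered}
\end{equation}
so the degrees can be chosen recursively.

If $F_{M_{l'}}(\psi)>0$, then $\psi$ has excess less than $w$, on the grid of degree $M_{l'}$, in each of $\lfloor M_{l'}/(8w)\rfloor$ disjoint windows in $[-\frac18,0]$. By the central limit theorem, \eqref{EqRare} and Lemma~\ref{LemTV}, it follows that for large $M$
\begin{equation}\label{EqCoarse}
 F'>0\text{ has probability at most }\eta\text{ at each step }i\ge M/4.
\end{equation}
This holds for every starting state and strategy, and conditionally on the first $L$ steps.

\emph{Step 4: the gradient is shifted.} Let $n\in L\N$ and $y$ be as in Step~2, with $|y_0|\le A/2$, and let $y^*:=y\oplus_LS$. For any strategy $u$, formula \eqref{EqTestCost} splits $J_{n+L}(y^*,u)-J_{n+L}'(y^*,u)$ into two terms. The first is the change in the expectation of $\sum_{i<\theta}h(\kappa u_i+F')$ caused by the change of law. By Lemma~\ref{LemTV} and \eqref{EqSmall}, its absolute value is at most $(\kappa+\sup F)w\sqrt h\le\eta w\sqrt h$. The second is
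\[
 \Mean^{y^*,u}\sum_{i<\theta}h\,(F-F').
\]
It differs from $(\frac34-nh)\,w\sqrt h\,\Psi(\Sigma)$ by at most $5\eta w\sqrt h$. In units of $\eta w\sqrt h$, one unit each accounts for \eqref{EqResponse}, for \eqref{EqLater}, for \eqref{EqCoarse}, for an exit from $I$, and for the $2D+2$ or fewer steps around $M/4$.

These bounds are uniform in $u$, so they pass to the minima:
\[
 \bigl|V_{n+L}(y^*)-V_{n+L}'(y^*)-(\tfrac34-nh)\,w\sqrt h\,\Psi(\Sigma)\bigr|\le6\eta w\sqrt h .
\]
Multiply by $S_L/(Lh)$ and take expectations. Since $nh\le\frac12$, we obtain
\begin{equation}\label{EqShift}
 z_L(n,y)-z_L'(n,y)\ge\frac w{\sqrt L}\Bigl(\frac{c_0}4-6\eta\Bigr)=12\kappa .
\end{equation}

\emph{Step 5: the unshifted gradient is close to one.} On $[0,\tau]$ put $U:=Y'-g(X)$. By \eqref{EqTestCost}, $0\le U\le\sup F$. Moreover, $U(\tau)=0$ and $dU=-H'\,dt+(Z'-1)\,dW$, where
\[
 |H'|=|F'Z'+\min\{0,1+\kappa-Z'\}|\le2+(Z'-1)^2 .
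\]
It\^o's formula for $U^2$ gives $\Mean\int_0^\tau(Z'-1)^2dt\le2\sup F\cdot\Mean\int_0^\tau|H'|\,dt$. As $\sup F\le\frac14$, this implies $\Mean\int_0^\tau(Z'-1)^2dt\le8\sup F$. By \eqref{EqSmall}, the set $\{t<\tau,\ Z'<1-\kappa/2\}$ has $dt\otimes\Prb$-measure at most $q_1/32$.

The functional $F'$ depends on finitely many point values, so the primed problem satisfies (A4$_p$). By Proposition~\ref{PropGrad}, $z_L'(n(t),\tilde x_{n(t)})\to Z'(t)$ in measure on $\{t<\tau_{1/4}\}$ as $M\to\infty$.

\emph{Step 6: the loss.} Consider the pairs of a time $t\in[\frac14,\frac12]$ and a path such that $\tilde x_{n(t)}$ is good and $\max_{[0,1]}|W|\le A/2-1$. They form a set of measure at least $3q_1/16$. For large $M$, we can remove a part of measure at most $q_1/16$ so that on the rest $z_L'\ge1-\kappa$ and the error bound in Lemma~\ref{LemBlock}(i) is less than $\kappa$. There $z_L\ge1+11\kappa$ by \eqref{EqShift}. Since
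\[
 k(x,\gamma)+b(\psi,\gamma)z=(1+\kappa-z)\gamma+F(\psi)z,
\]
Lemma~\ref{LemBlock}(i) forces $u^M(t)=1$.

Thus $\xi:=\int_0^\tau u^M(t)\,dt\in[0,1]$ has $\Mean\xi\ge q_1/8$. By the Cauchy--Schwarz inequality and \eqref{EqGirsanov},
\[
 \Mean(\rho^{u^M}\xi)\ge e^{-K^2}(q_1/8)^2=2c_3 .
\]
The control $u=0$ shows that $V(\phi)\le g(0)+\sup F\le g(0)+c_3\kappa$. Hence, by \eqref{EqTestCost}, $R(M_l,L)\ge c_3\kappa\ge\frac12c_2c_3\eta\,\lambda(L)$ for every $l$.
\end{proof}

\begin{cor}
Fix $K$, and let $L_M/M\to0$. Then $R(M,L_M)\to0$ for all problems \eqref{EqSDDE} satisfying \textup{(A1)--(A4)} and \textup{(B)} if and only if $L_M\to\infty$.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{ThUpper}. If $L_M\not\to\infty$, then $L_M$ is constant on an infinite set $\mathcal M$, and Theorem~\ref{ThLower} applies.
\end{proof}

The second example does not rely on step interpolation. If $\mathcal M$ consists of powers of two, then $F'$ and $F_M$ read only grid values of degree $M$, and the proof is unchanged under linear interpolation. Both examples lie within the class of \citet{fr}. The upper bounds are proved only for additive noise and the trinomial chain. We do not know whether $L_M\to\infty$ suffices when the diffusion coefficient depends on the past.

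\section*{Appendix}

We keep the notation of Section~\ref{SUpper}, including $L_M/M\to0$.

\begin{lemma}\label{LemValues}
Let $n_M\in L_M\N_0$ with $n_Mh\to t<\bar T$. Suppose that $\bar y^M\to\psi$ uniformly, where $\psi$ is continuous and $\psi(0)\in\intr I$. Then $V_{n_M}(y^M)\to V(t,\psi)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LemLip}(i), we may take for $y^M$ the rounded samples of $\psi$. By (B), changing the horizon by $o(1)$ changes all costs by $o(1)$. So it suffices to treat $n_M=t=0$, with an arbitrary horizon.

For $L=1$ the assertion is Theorem~2 of \citet{fr}, which states that $V_0(y^M)\to V(\psi)$ under (A1)--(A4) and ellipticity whenever the discretised initial segments converge uniformly. Holding restricts the strategies, so $\liminf V_0(y^M)\ge V(\psi)$ in general.

For the converse, call a control \emph{simple} if it is constant on each interval of a fixed finite partition, and is there given by a finitely valued, Lebesgue almost everywhere continuous function of finitely many values of $X$ observed at positive times up to the start of that interval. Every progressively measurable control is a limit of simple controls in $dt\otimes\Prb$-measure. By \eqref{EqGirsanov} and \eqref{EqLoss}, there is an $\eps$-optimal simple control $u$. Apply it to the chain, postponing each switch to the next multiple of $L_M$.

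Propositions~2 and~3 of \citet{fr} state that the interpolated chains and their controls are tight, that every limit point solves the relaxed form of \eqref{EqSDDE}, and that the costs converge to those of the limit. The law of the limit path is absolutely continuous with respect to that of the uncontrolled process. By the continuous mapping theorem, the limit control is the functional $u$ of the limit path. Therefore $\limsup V_0(y^M)\le J(\psi,u)\le V(\psi)+\eps$.
\end{proof}

\begin{lemma}\label{LemDyadic}
For each small $d>0$ there is $\delta_0>0$ such that, for all $\ell\in L\N$ with $\ell h\le\delta_0$,
\[
 \|\hat z_\ell-\hat z_{2\ell}\|_d\le C\lambda(\ell)+C_d(\ell h)^{1/6}.
\]
\end{lemma}

\begin{proof}
Put $q:=\lceil\min\{\ell,(\ell h)^{-1/3}\}\rceil$ and $m:=q\ell$. Then $m\le\ell^2$ and $mh\le2(\ell h)^{2/3}$. Choose $\delta_0\le1$ so small that $3mh\le d$. Divide the indices $n\in L\N_0$ with $nh<\bar T-d$ into the groups $jm\le n<(j+1)m$. There are at most $C/(mh)$ groups.

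Fix a nonempty group and put $n^*:=(j+3)m$, so that $n+2\ell\le n^*\le N$ for all its members $n$. By Lemma~\ref{LemLip}(i), the function
\[
 \tilde V(y):=\inf_{y'}\{V_{n^*}(y')+C\|y-y'\|\}
\]
is $C$-Lipschitz and within $C\sqrt h$ of $V_{n^*}$. Hence $f:=\tilde V(x_{n^*})$ is a function of $W(h),\dots,W(n^*h)$ whose partial derivatives satisfy $\sum_i|\partial_if|\le C$ almost everywhere.

For $\ell'\in\{\ell,2\ell\}$ write $B:=W((n+\ell')h)-W(nh)$, and set
\[
 \tilde z_{\ell'}(n):=\frac1{\ell'h}\Mean(Bf\mid\F_{nh}).
\]
On $\{X(nh)\in I_d\}$, Lemma~\ref{LemBlock}(ii), Lemma~\ref{LemLip}(i) and the coupling of \citet{kmt} over at most $3m$ steps give
\[
 \bigl|V_{n+\ell'}(x_{n+\ell'})-\Mean(f\mid\F_{(n+\ell')h})\bigr|\le C\sqrt h\log(6m)+C_d(mh+B^2).
\]
On this event, therefore,
\begin{equation}\label{EqReplace}
 |\hat z_{\ell'}(n)-\tilde z_{\ell'}(n)|\le C\frac{\log(6m)}{\sqrt\ell}+C_d\frac{mh}{\sqrt{\ell h}}\le C\lambda(\ell)+C_d(\ell h)^{1/6}.
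\end{equation}

Gaussian integration by parts yields
\[
 \tilde z_{\ell'}(n)=\sum_{i>n}\min\Bigl\{1,\frac{i-n}{\ell'}\Bigr\}\Mean(\partial_if\mid\F_{nh}).
\]
The weights for $\ell$ and $2\ell$ agree when $i\ge n+2\ell$. Thus
\[
 |\tilde z_\ell(n)-\tilde z_{2\ell}(n)|\le\mu_n:=\Mean\Bigl(\sum_{n<i<n+2\ell}|\partial_if|\Bigm|\F_{nh}\Bigr)\le C .
\]
Each $i$ lies in at most $2\ell/L$ of these intervals, and $f$ is the same throughout the group. Summing over the group gives
\[
 \sum_nLh\,\Mean\mu_n^2\le C\sum_nLh\,\Mean\mu_n\le C\ell h .
\]
Summing over the groups, we obtain $\|\tilde z_\ell-\tilde z_{2\ell}\|_d^2\le C\ell/m=C/q$. Since $q^{-1/2}\le\ell^{-1/2}+(\ell h)^{1/6}$, the assertion follows from \eqref{EqReplace}.
\end{proof}

\end{document}
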